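# The price of learning under abandonment: Tight bounds and algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** A platform learns about a user through the same recommendations that may drive her away. We ask what fraction of her optimal value it can guarantee, and how much data from similar users helps. The user has $S$ patience levels, moves up or down with each feedback, and leaves when her patience runs out. Each level has $A$ actions with unknown feedback probabilities. Guessing a policy guarantees the fraction $A^{-S}$. We show that the best guarantee for one user is $A^{-\Theta(\sqrt S)}$, and that it is $A^{-(1+o(1))\sqrt S}$ as $S$ and $A$ grow. For the lifetime objective with $n$ identical users, we determine the logarithm of the best guarantee up to constant factors for all $S$, $A$ and $n$. Pooling $\sqrt S$ users leaves its order unchanged, and $\Theta(SA/\alpha^2)$ users are necessary and sufficient for a fraction $1-\alpha$.

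**Keywords:** User abandonment; Transfer learning; Reinforcement learning; Competitive ratio

## 1. Introduction

This paper studies how much value a platform loses because it must learn about a user while she decides whether to stay. Think of a newsletter subscriber. An issue that she enjoys raises her patience, and one that annoys her lowers it. The content that suits a satisfied reader need not win back an irritated one, so the platform has something different to learn at each level of patience. It can learn about the low levels only when she is close to leaving.

Wang, Xie, Wang and Lui [1] model such a user as an absorbing Markov decision process (MDP) whose state moves by $\pm1$ with her feedback. Since abandonment cuts her data short, they transfer data from similar users. They bound the loss in terms of parameter estimation errors, and they compare algorithms empirically by the ratio of achieved to optimal total reward. We ask: *what is the best ratio that any algorithm can guarantee, and how does it depend on the number of similar users?*

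If one action can make a patient user quit at once, the single-user question is settled by a variant of the familiar combination lock (cf. [2]).

**Example 1.** Each of $S$ levels has one hidden safe action, and the other $A-1$ actions cause immediate abandonment. The safe action moves the user down one level, except at the lowest level, where it retains her for $M$ steps on average. With random safe actions, every algorithm has expected lifetime at most $S+A^{-S}M$. Letting $M\to\infty$ shows that no guarantee exceeds $A^{-S}$. A uniformly guessed stationary policy attains this guarantee.

The example makes no use of patience. We therefore study the case of the model in [1] where a user leaves only after her patience is exhausted. The best guarantee then becomes $A^{-(1+o(1))\sqrt S}$. In effect, the platform pays for guessing $\sqrt S$ of the $S$ optimal actions.

Our contributions are: (a) the single-user guarantee, including the leading constant of its exponent, for arbitrary nonnegative rewards; (b) the whole dependence on the number of users for the lifetime objective, without logarithmic gaps; and (c) simple index algorithms that attain these bounds. None of the results requires gaps between actions or a bound on the optimal lifetime.

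Section 2 reviews earlier work, and Section 3 gives the model and main results. Sections 4 and 5 develop the algorithms, Section 6 gives the lower bounds, and Section 7 concludes. All proofs are in Appendix A.

## 2. Related works

Abandonment has been modeled through thresholds [3] and departing bandits [4]. Closer to our setting are bandits with state-dependent abandonment [5], the gambler's ruin bandit [6], and survival bandits [7]. In these three models an action has the same feedback law in every state, so observations in safe states are informative about dangerous ones. In [1] and here, the laws differ across states. Learning in birth–death MDPs has also been studied for average reward, without absorption [8].

Single-life reinforcement learning was studied empirically in [9]. Horizon-free reinforcement learning [10] gives guarantees that do not depend on episode length. The best bound we know is regret $\tilde O(\sqrt{SAn}+S^8A^3)$ over $n$ episodes with total reward at most one [11]. That bound covers general MDPs, but it is additive, and even its leading term is uninformative for $n<SA$. For patience models we obtain multiplicative guarantees with matching bounds for every $n\ge1$.

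We use several known tools. Counting edge crossings by a branching process is classical for random walks in random environments [12] and excited random walks [13]. Greedy bandit rules are studied in [14,15], with random subsets of arms in [14]. Tracking the running minimum of an index follows Weber [16]. The planted-action argument comes from [17], and Lemma 3 is a product inequality of the kind used in direct product theorems [18]. What is new here is the menu schedule, the matching hard instances, and the resulting rates.

## 3. Model and problem formulation

### 3.1. Modeling user patience

There are levels $1,\dots,S$ and $A\ge2$ actions. A user starts at level $S$. Action $a$ at level $s$ earns expected reward $r(s,a)\ge0$ and has one of two outcomes.

- With probability $p(s,a)\in[0,1)$ the feedback is *positive*, and she moves to level $\min\{s+1,S\}$.
- With probability $q(s,a)=1-p(s,a)$ it is *negative*, and she moves to level $s-1$.

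Reaching level $0$ means abandonment. Her expected lifetime is finite under every policy. We call $p(s,a)/q(s,a)$ the *odds* of the action.

### 3.2. The online learning problem

The platform serves $n$ users who share the same unknown parameters. At each step it selects a remaining user and an action, and observes the feedback. It continues until all users have left. Identical users satisfy the similarity conditions of [1], so our lower bounds also hold under those conditions.

Let $V^*$ be the optimal expected reward from one user when the parameters are known. Let $V^{\rm Algo}$ be the expected reward of a randomized algorithm from all $n$ users.

**Definition 1.** The *price of learning* for the lifetime objective $r\equiv1$ is
$$\Lambda(S,A,n)=-\log\ \sup_{\rm Algo}\ \inf_{p}\ \frac{V^{\rm Algo}}{nV^*}.$$
The price $\bar\Lambda\ge\Lambda$ is defined in the same way, with the infimum also taken over all $r\ge0$ with $V^*>0$.

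Logarithms are natural. The symbols $c,C$ and all implied constants denote positive absolute constants.

### 3.3. Main results

**Theorem 1.** *Both $\Lambda(S,A,1)$ and $\bar\Lambda(S,A,1)$ are $\Theta(\sqrt S\log A)$. Both equal $(1+o(1))\sqrt S\log A$ as $\min\{S,A\}\to\infty$.*

For general $n$, define
$$A_n=\frac{A}{1+n/\sqrt S},\qquad \Psi=\sqrt S\,\log(1+A_n).$$

**Theorem 2.** *For all $S\ge1$, $A\ge2$ and $n\ge1$,*
$$\Lambda(S,A,n)=\Theta\big(\Psi+\sqrt\Psi\big).$$
*If $L=\log A_n\ge2$, then*
$$\Lambda(S,A,n)=L\sqrt S+O\big(\sqrt S\log L+S^{1/4}L\big).$$
*Both estimates hold for $\bar\Lambda$ after adding $O(\log(SA))$ to the upper bounds.*

Theorem 2 says that transfer acts as if it reduced the number of actions from $A$ to $A_n$. This gives four regimes.

| Number of users | Order of $\Lambda$ |
|---|---|
| $1\le n\le\sqrt S$ | $\sqrt S\log A$ |
| $\sqrt S\le n\le A\sqrt S$ | $\sqrt S\log(1+A\sqrt S/n)$ |
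| $A\sqrt S\le n\le AS$ | $AS/n$ |
| $n\ge AS$ | $\sqrt{AS/n}$ |

In particular, for $0<\alpha\le1/2$, guaranteeing a fraction $1-\alpha$ of the optimal lifetime takes $\Theta(SA/\alpha^2)$ users.

## 4. General algorithmic framework

### 4.1. Framework design

Each level runs its own bandit rule on a subset of the actions, called its *menu*. The rule pools the feedback of all users and works for any order of service.

**Algorithm 1** (input: a menu for each level and a number $B\ge1$).

1. For every level $s$ and action $a$, maintain the numbers $P(s,a)$ and $Q(s,a)$ of positive and negative feedbacks.
2. At level $s$, play an action in the menu that maximizes the index
$$\frac{P(s,a)+B}{(Q(s,a)-B)_+}.$$
A zero denominator gives index $+\infty$. Ties are broken in a fixed order.

### 4.2. Analysis framework

Let $D_s$ be the total number of negative feedbacks at level $s$, and let $N_s$ be the total number of interactions there. The total lifetime is $T=\sum_sN_s$. Let $F_s(z)$ count the positive feedbacks at level $s$ before its $z$th negative one, and set $D_{S+1}=n+F_S(D_S)$. Define
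$$m_s=\max_a\frac{p(s,a)}{q(s,a)},\qquad g_s=\max_a\frac{r(s,a)}{q(s,a)},\qquad d_1=1,\quad d_{s+1}=1+m_sd_s .$$

**Lemma 1.** *(a) Every algorithm satisfies*
$$D_1=n,\qquad D_{s+1}=n+F_s(D_s),\qquad N_s=D_s+D_{s+1}-n .\tag{1}$$
*(b) Under a fixed policy with odds $m'_s$, the variable $D_j$ is a sum of $n$ independent geometric variables on $\{1,2,\dots\}$. Their mean is $d'_j$, where $d'_1=1$ and $d'_{s+1}=1+m'_sd'_s$. Under any algorithm, $D_j$ lies stochastically between its versions for the smallest and the largest odds.*

*(c) We have $V^*\le\sum_sg_sd_s$. If $r\equiv1$, then $V^*=\sum_{s=1}^S(d_s+d_{s+1}-1)$.*

Although users start at the top, Eq. (1) runs upward. The successes at one level determine how many failures the level above can afford. The next lemma shows how well the index rule spends this budget.

**Lemma 2.** *Fix the menus in Algorithm 1. There are independent variables $I_s\in[0,m_s]$, with $I_s$ independent of $D_s$, such that $\mathbb P[I_s<xm_s]\le x^B$ for $0<x\le1$. If the menu at level $s$ has size $k_s$ and contains an action with odds $m_s$, then*
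$$D_{s+1}\ \ge\ n+I_s\big(D_s-k_s(B+1)\big)-k_sB .\tag{2}$$

Thus learning at a level costs a relative loss of about $1/B$, plus a toll proportional to $k_sB$.

## 5. The menu algorithms

### 5.1. Many users: full menus

When there are many users, the term $n$ in (2) pays the toll.

**Theorem 3.** *If $n\ge6A$, then Algorithm 1 with full menus and $B=\min\{n/(6A),\sqrt{nS/A}\}$ gives*
$$\Lambda\le21\big(AS/n+\sqrt{AS/n}\big).$$
*The same bound plus $\log(SA)$ holds for $\bar\Lambda$.*

### 5.2. Few users: growing menus

With few users, the platform guesses a level $i$ from which the failure budget starts to grow. It uses small random menus there and enlarges them as the budget permits. Put $L=\max\{2,\log A_n\}$.

**Algorithm 2** (for $n=1$ or $n\ge100\sqrt S$).

1. Draw $(i,j)$ uniformly subject to $1\le i\le j\le S+1$.
2. Set $\kappa=10^{-4}Ae^{-L}/L$. If $i<j$, set $\varepsilon=L/(2\sqrt{j-i})$.
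3. For $i\le s<j$, set $k_s=\max\{1,\lfloor\min\{A,\kappa e^{\varepsilon(s-i)}\}\rfloor\}$. At all other levels set $k_s=1$.
4. Draw independent uniform menus of sizes $k_s$, and run Algorithm 1 with $B=\sqrt S$.

For $1<n<100\sqrt S$, apply the single-user version to each user separately.

**Theorem 4.** *For all $S,A,n$, Algorithm 2 gives*
$$\Lambda\le L\sqrt S+O\big(L+\sqrt S\log L\big).$$
*The same bound plus $\log A$ holds for $\bar\Lambda$.*

The proof balances two costs. The menus contain the best actions with probability about $e^{-L\sqrt{j-i}}$. For a suitable $i$, giving up on the levels below $i$ loses a factor of at most about $e^{L(\sqrt S-\sqrt{j-i})}$. Together they give $e^{-L\sqrt S}$. The algorithm never needs to observe rewards.

## 6. Lower bounds

We use *planted instances*. Independently at each level, one uniformly chosen action is *good*. The remaining actions are *bad* and share a smaller probability of positive feedback. The value $V^*$ does not depend on the planting, so it suffices to bound $\mathbb ET$ averaged over it.

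An algorithm may let feedback at one level influence its actions at another, so the levels are not independent. The next lemma handles this. After all users have left, continue sampling action 1 at the levels in cyclic order, so that every level has an infinite history. For a function $f$ of one level's history, let $\mathbb E^{\max}f$ be the supremum of its expectation over all strategies for that level alone.

**Lemma 3.** *For each $s$, let $f_s\ge0$ be an increasing limit of nonnegative functions of finitely many interactions at level $s$. On a planted instance, every algorithm satisfies $\mathbb E\prod_sf_s\le\prod_s\mathbb E^{\max}f_s$.*

**Theorem 5.** *If $L=\log A_n\ge2$, then $\Lambda\ge L\sqrt S-O(\sqrt S\log L+S^{1/4}L)$.*

In the hard instance, the best odds at levels $s,\dots,S$ multiply to $e^{L\sqrt{S+1-s}}$. This is the gain from learning successfully from level $s$ upward. We show that the probability of doing so is at most about its reciprocal, whichever $s$ the platform tries.

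Three further bounds cover the remaining parameters.

**Theorem 6.** *For all $S,A,n$:*

*(a) $\Lambda\ge c\min\{\sqrt S,AS/n\}-C$;*

*(b) $\Lambda\ge c\min\{1,\sqrt{AS/n}\}$;*

*(c) $\Lambda\ge\log(A/n)$.*

## 7. Conclusion

When a user leaves by exhausting her patience, the best single-user guarantee is $A^{-(1+o(1))\sqrt S}$. Pooling $\sqrt S$ identical users leaves the exponent asymptotically unchanged, and a constant fraction of the optimal lifetime requires order $SA$ users.

These guarantees concern expected reward, and with few users our algorithm obtains them through rare long lifetimes. We have not determined the leading constant for fixed $A$, or whether the additive $\log(SA)$ for general rewards is needed. Models with restricted abandonment probabilities at all levels, which lie between ours and Example 1, also remain open.

## Appendix A. Proofs

For a feedback sequence, $P_t$ and $Q_t$ denote the numbers of positive and negative outcomes among its first $t$ terms.

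### A.1. Proofs of Lemmas 1–3

**Proof of Lemma 1.** (a) Each user leaves through level 1 once. For $s<S$, she moves from $s+1$ to $s$ once more often than from $s$ to $s+1$. The last feedback at any level is negative, so level $s$ receives $F_s(D_s)$ positive feedbacks. This gives (1).

(b) Under a fixed policy the users are independent, so take $n=1$. A geometric variable with mean $\mu$ has generating function $G_\mu(x)=1/(1+\mu(1/x-1))$. The number of positives before one negative has generating function $f(x)=1/(1+m'_s(1-x))$. The identity $xG_\mu(f(x))=G_{1+m'_s\mu}(x)$ proves the first claim by induction.

For the comparison, generate the $t$th feedback at level $s$ by comparing an independent uniform variable $U_{s,t}$ with the chosen action's probability. Then $F_s$ lies between its versions for the extreme odds. These are nondecreasing functions, so induction in (1) applies.

(c) Let $N_{s,a}$ count the uses of $a$ at level $s$ for one user. The expected reward at that level is at most $g_s\sum_aq(s,a)\mathbb EN_{s,a}=g_s\mathbb ED_s\le g_sd_s$. For $r\equiv1$, the largest odds maximize all the $\mathbb ED_s$ simultaneously. ∎

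**Lemma 4.** *Let $v,m>0$. If the conditional odds of a feedback sequence are at most $m$ up to a stopping time $\tau$, and $y>m$, then*
$$\mathbb P[\exists t\le\tau:\ P_t-yQ_t\ge v(1+y)]\le(m/y)^v.$$
*If the odds are always at least $m$ and $0<y<m$, then $\mathbb P[\exists t:\ yQ_t-P_t\ge v(1+y)]\le(y/m)^v$.*

**Proof.** For the first claim put $\lambda=\log(y/m)/(1+y)$. Then
$$m(e^\lambda-1)\le m\lambda e^\lambda=\lambda ye^{-\lambda y}\le1-e^{-\lambda y}.$$
Hence $e^{\lambda(P_t-yQ_t)}$, stopped at $\tau$, is a supermartingale, and its maximal inequality gives the bound. The second claim follows by exchanging positives and negatives. ∎

**Proof of Lemma 2.** Give each pair $(s,a)$ its own independent feedback sequence. Under Algorithm 1, $F_s$ depends only on the sequences at level $s$. By (1), $D_s$ depends only on those at lower levels.

Fix an action with odds $m_s$, taken from the menu if possible. Let $I_s$ be the infimum of its index along its whole sequence. The independence claims follow, and $I_s\le m_s$ by the law of large numbers. If $I_s<y$, then $yQ_t-P_t>B(1+y)$ for some $t$. Lemma 4 gives the tail bound.

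If this action is in the menu, every action has index at least $I_s$ whenever it is played. Consider the play that produced the last negative feedback of an action $a$. It shows that the final counts satisfy
$$P(s,a)+B\ge I_s\big(Q(s,a)-1-B\big).$$
This also holds trivially when $Q(s,a)\le B+1$. Summing over the menu gives (2). ∎

**Proof of Lemma 3.** Condition on the algorithm's randomness. The likelihood of a history factors over levels. Hence the conditional law of the next feedback depends only on the chosen action and the history at its level.

Suppose first that each $f_s$ depends on finitely many interactions. Let $v_s$ be the largest conditional expectation of $f_s$ attainable from the current history at level $s$. Each interaction changes only one $v_s$ and does not increase it in expectation. So $\prod_sv_s$ is a bounded supermartingale. It starts at $\prod_s\mathbb E^{\max}f_s$ and eventually equals $\prod_sf_s$. Monotone convergence gives the general case. ∎

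### A.2. Proof of Theorem 3

We have $B\ge1$ and $3AB\le n/2$. Put $X_s=D_s-A(B+1)$. By (2),
$$X_1\ge n-3AB,\qquad X_{s+1}\ge I_sX_s+n-3AB .$$
Lemma 2 gives $\mathbb EI_s\ge m_sB/(B+1)\ge m_se^{-1/B}$. By independence and induction,
$$\mathbb ED_j\ge\gamma nd_j,\qquad\text{where }\gamma=(1-3AB/n)e^{-S/B}.$$

Let $W=\sum_{s=1}^S(d_s+d_{s+1})$, so that $W/2\le V^*\le W$. Eq. (1) gives both $\mathbb ET\ge\gamma nW/2$ and $\mathbb ET\ge nV^*-(1-\gamma)nW$. The ratio is therefore at least $\max\{\gamma/2,2\gamma-1\}\ge\gamma^3$. Finally,
$$-\log\gamma\le6AB/n+S/B\le7\big(AS/n+\sqrt{AS/n}\big).$$

For general rewards, choose a uniform level $j$ and replace its menu by one uniform action. This does not change $D_j$. With probability at least $1/A$ the action attains $g_j$, and then level $j$ earns $g_j\mathbb ED_j$. By Lemma 1(c), the ratio is at least $\gamma/(SA)$. ∎

### A.3. Proof of Theorem 4

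For $n<100\sqrt S$, replacing $n$ by 1 changes $L$ by $O(1)$. So assume $n=1$ or $n\ge100B$. We show that for every $j$ there is an $i$ such that, conditionally on drawing $(i,j)$,
$$\mathbb ED_j\ge nd_j\exp\big(-L\sqrt S-O(L+\sqrt S\log L)\big).\tag{3}$$

This suffices, because each pair is drawn with probability at least $(S+1)^{-2}$. For $r\equiv1$, take $j$ maximizing $d_j$, and use $T\ge D_j$ and $V^*\le2Sd_j$. For general rewards, take $j\le S$ maximizing $g_jd_j$. Since $k_j=1$, level $j$ earns at least $g_j\mathbb ED_j/A$, while $V^*\le Sg_jd_j$.

**Step 1: the starting level.** Since $d_j=\sum_{h=1}^j\prod_{u=h}^{j-1}m_u$, some $h$ has $\prod_{u=h}^{j-1}m_u\ge d_j/(S+1)$. For $h\le s\le j$ define
$$b_s=\prod_{u=h}^{s-1}\frac{e^{2/B}}{m_u},\qquad R_s=\sum_{u=s}^jb_u .$$
Let $i$ maximize $\log R_s-L\sqrt{j-s}$ over $h\le s\le j$. Comparing with $s=h$, where $R_h\ge1$, gives
$$\frac{R_i}{b_j}\ge\frac{d_j}{S+1}\exp\big(L\sqrt{j-i}-L\sqrt S-2\sqrt S\big).\tag{4}$$
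If $i=j$, the left side equals 1, and (3) follows from $D_j\ge n$.

Now assume $i<j$. Comparing with $s\ge i$ and using concavity of the square root gives
$$R_s\le R_ie^{-\varepsilon(s-i)}.\tag{5}$$
Put $i'=i+\lceil1/\varepsilon\rceil$. Since $1/\varepsilon\le\sqrt{j-i}\le B$, we have $i'\le j$. By (5),
$$\sum_{s=i}^{i'-1}b_s\ge(1-1/e)R_i .\tag{6}$$

**Step 2: the menus.** Let $L'=\log(2A/\kappa)=L+O(\log L)$. For $i\le s<j$, we have $k_s/A\ge\exp(-(L'-\varepsilon(s-i))_+)$. All these menus therefore contain a best action with probability at least
$$\exp\Big(-L'-\frac{L'^2}{2\varepsilon}\Big)\ge\exp\big(-L\sqrt{j-i}-O(L+\sqrt S\log L)\big).\tag{7}$$
Fix such menus for the rest of the proof.

**Step 3: the total toll.** For $i\le s\le j$ put $\bar k_s=1+\min\{A,\kappa e^{\varepsilon(s-i)}\}$. This sequence is nondecreasing and bounds $k_s$. By (5), the sum of the $b_s$ with $\kappa e^{\varepsilon(s-i)}>y$ is at most $R_i\min\{1,\kappa/y\}$. Integrating over $0<y<A$ gives
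$$\sum_{s=i}^j\bar k_sb_s\le R_i\big(1+\kappa+\kappa\log(A/\kappa)\big).$$
Since $Ae^{-L}\le1+n/B$, the choice of $\kappa$ gives $\kappa+\kappa\log(A/\kappa)\le(1+n/B)/300$. Hence
$$3B\sum_{s=i}^j\bar k_sb_s\le(4B+n/100)R_i .\tag{8}$$

For a starting point $i_0\in\{i,i'\}$, let $J_s=\prod_{u=i_0}^{s-1}I_u$. Iterating (2) gives
$$\frac{D_j}{J_j}\ge D_{i_0}+\sum_{s=i_0+1}^j\frac n{J_s}-3B\sum_{s=i_0}^j\frac{\bar k_s}{J_s}.\tag{9}$$
The variables $B\log(m_u/I_u)$ are independent and stochastically dominated by exponentials of mean 1. By the maximal inequality for backward martingales, all running averages of such exponentials are at most 2 with probability at least $1/2$. Thus the event
$$\mathcal E=\{J_s\ge b_{i_0}/b_s\text{ for all }i_0\le s\le j\}$$
has probability at least $1/2$. On $\mathcal E$, Eq. (8) bounds the subtracted term in (9) by $(4B+n/100)R_i/b_{i_0}$.

**Step 4: paying the toll.** Suppose $n\ge100B$, and take $i_0=i$. For $i\le s<i'$ we have $s-i\le B$, so $I_u\le m_u$ implies $J_s\le e^2b_i/b_s$. By (6) and $D_i\ge n$, the positive terms in (9) total at least $nR_i/(12b_i)$. On $\mathcal E$ the toll is at most $nR_i/(20b_i)$, so $D_j\ge nR_i/(30b_j)$.

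Suppose $n=1$, and take $i_0=i'$. Each of the menus at levels $i,\dots,i'-1$ consists of a single best action. By the calculation in Lemma 1(b), $D_{i'}$ dominates a geometric variable whose mean $\mu$ satisfies
$$\mu-1\ge\sum_{s=i}^{i'-1}\frac{b_s}{b_{i'}}\ge\frac{R_i}{2b_{i'}}.$$
Such a variable is at least $x$ with probability at least $e^{-x/(\mu-1)}$. So $D_{i'}\ge6BR_i/b_{i'}$ with probability at least $e^{-12B}$. This event is independent of $\mathcal E$. When both occur, (9) gives $D_j\ge R_i/b_j$.

In either case, $D_j\ge nR_i/(30b_j)$ with probability at least $\frac12e^{-12\sqrt S}$. Multiply this bound by (7) and apply (4). The terms $L\sqrt{j-i}$ cancel, which proves (3). ∎

### A.4. Proof of Theorem 5

Write $\mathrm{err}=\sqrt S\log L+S^{1/4}L$. Since $\Lambda\ge0$, we may assume that $S$ and $L$ exceed a large constant. Set
$$K=\min\{L,S^{1/4}\},\qquad\Delta=\frac{KL}{\sqrt S},\qquad\theta=L\sqrt S,\qquad z_0=e^\Delta\theta^2Ae^{-L}.$$
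Then $e^\Delta\max\{\theta^2,n\theta\}\le z_0\le2ne^\Delta\theta^2$.

Let $u(s)=L\sqrt{S+1-s}$ and $\varepsilon_s=u(s)-u(s+1)$. At level $s$, give the good action odds $e^{\varepsilon_s}$ and the bad actions odds $e^{-2\Delta}$. Then $V^*\ge d_{S+1}\ge e^{L\sqrt S}$. It remains to prove $\mathbb ET\le ne^{O(\mathrm{err})}$.

**Step 1: discovering a good action.** Let $\tau_s$ be the first number of interactions at level $s$ after which some action has posterior predictive odds above $e^{-\Delta}$. Suppose $\varepsilon_s\le\Delta$. We claim that for every strategy and every integer $z\ge1$,
$$\mathbb P[\tau_s<\infty,\ Q_{\tau_s}<z]\le15e^{2\Delta}(1+z\Delta^2)/A .\tag{10}$$

Partition this event into events $E_a$, according to the lowest-numbered action $a$ above the threshold at time $\tau_s$. Let $\phi(x)=1/(1+e^{-x})$. On $E_a$, the posterior probability at that time that $a$ is good is at least
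$$\frac{\phi(-\Delta)-\phi(-2\Delta)}{\phi(\Delta)-\phi(-2\Delta)}\ge\frac{e^{-2\Delta}}3,$$
because $e^{-|x|}/4\le\phi'(x)\le1/4$. So the left side of (10) is at most $3e^{2\Delta}A^{-1}\sum_a\mathbb P_a[E_a]$, where $\mathbb P_a$ is the law when $a$ is good.

Let $\mathbb P_0$ be the law when all actions are bad, and stop at the $z$th negative feedback. Squared Hellinger distance is at most relative entropy, so
$$\mathbb P_a[E_a]\le2\mathbb P_0[E_a]+2\,\mathrm{KL}(\mathbb P_0\|\mathbb P_a).$$
Under $\mathbb P_0$ the expected number of interactions is at most $2z$. The good and bad log-odds differ by at most $3\Delta$, so each use of $a$ contributes at most $(3\Delta)^2/8$ to the relative entropy. Thus $\sum_a\mathbb P_a[E_a]\le2+4.5z\Delta^2$, which proves (10).

**Step 2: fluctuations.** Let $\xi_s$ be the least $x\ge0$ such that the history at level $s$ satisfies
$$P_t\le e^{\varepsilon_s+x}\max\{Q_t,z_0\}\ \text{ for all }t,\qquad P_t\le e^{-\Delta+x}\max\{Q_t,z_0\}\ \text{ for all }t\le\tau_s .$$
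If $P_t>me^x\max\{Q_t,z_0\}$ and $y=me^{x/2}$, then $P_t-yQ_t\ge yxz_0/2$. Lemma 4 bounds the probability that this happens while the odds are at most $m$ by $\exp(-\min\{m,1\}z_0x^2/8)$. Hence $\mathbb P[\xi_s>x]\le2e^{-\theta^2x^2/8}$ under every strategy.

With $\zeta_s=\xi_s+1/\theta$, it follows that
$$\mathbb E^{\max}e^{\theta\zeta_s}\le C_1\tag{11}$$
for an absolute constant $C_1$. Since $n\le e^{-\Delta}z_0/\theta$, Eq. (1) gives
$$D_{s+1}\le\max\{D_s,z_0\}\cdot\begin{cases}e^{\varepsilon_s+\zeta_s}&\text{always},\\ e^{-\Delta+\zeta_s}&\text{if }\tau_s\ge N_s.\end{cases}\tag{12}$$

**Step 3: sustained growth is unlikely.** Call a level $\sigma$ *deep* if $w=\sqrt{S+1-\sigma}\ge\sqrt S/K$. For a deep level put
$$\ell=\lfloor2w-4\rfloor,\qquad\varepsilon=\frac L{2w-4}.$$
In the window $\sigma\le s<\sigma+\ell$ we have $S-s\ge(w-2)^2$, so $\varepsilon_s\le\varepsilon\le\Delta$. Also $\varepsilon\ell\le L$ and $\ell\le2\sqrt S$. Define
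$$G_\sigma=\{D_\sigma\le z_0,\text{ and }D_s>z_0\text{ for all }\sigma<s\le\sigma+\ell\}.$$
We show that
$$\mathbb P[G_\sigma]\le\exp\big(-u(\sigma)+O(\mathrm{err})\big).\tag{13}$$

By (11) and Lemma 3, the sum of the $\zeta_s$ over the window exceeds 2 with probability at most $C_1^{2\sqrt S}e^{-2\theta}\le e^{-u(\sigma)}$. Suppose that this sum is at most 2 and that $G_\sigma$ occurs. Then (12) gives
$$D_{\sigma+t}\le y_t:=\lfloor z_0e^{\varepsilon t+2}\rfloor\qquad(0\le t<\ell).$$

Call level $\sigma+t$ *marked* if the event in (10) occurs there with $z=y_t$. At an unmarked level the second case of (12) applies. If $M$ levels in the window are unmarked, then
$$0<\log(D_{\sigma+\ell}/z_0)\le L+2-M\Delta,$$
so $M\le2\sqrt S/K$.

We have $z_0\Delta^2=e^\Delta K^2L^4Ae^{-L}\ge1$. By (10), under every strategy, level $\sigma+t$ is marked with probability at most
$$\exp\big(-(L-\varepsilon t)+O(\log L+\Delta)\big).$$
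Each number $L-\varepsilon t$ lies in $[0,L]$, and their sum over the window is at least $\ell L/2\ge u(\sigma)-3L$. Apply Lemma 3 to each of the at most $2^\ell$ possible sets of marked levels. The total probability is at most
$$2^\ell\exp\Big(-u(\sigma)+3L+2L\sqrt S/K+O\big(\ell(\log L+\Delta)\big)\Big).$$
Both $L\sqrt S/K$ and $\ell\Delta\le2KL$ are $O(\mathrm{err})$. This proves (13).

**Step 4: the expected lifetime.** Given $j$, let $\sigma\le j$ be the last index with $D_\sigma\le z_0$. It exists because $D_1=n\le z_0$. With $Z=\sum_{s=1}^S\zeta_s$, Eq. (12) gives $D_j\le z_0e^{u(\sigma)-u(j)+Z}$.

If $\sigma$ is not deep, or if it is deep and $j<\sigma+\ell$, then $u(\sigma)-u(j)\le L\sqrt S/K$. Otherwise $G_\sigma$ occurs. Therefore
$$\max_jD_j\le z_0e^Z\Big(e^{L\sqrt S/K}+\sum_{\sigma\text{ deep}}e^{u(\sigma)}\mathbf 1_{G_\sigma}\Big).$$
Lemma 3 and (11) give $(\mathbb Ee^{\theta Z})^{1/\theta}\le C_1^{S/\theta}=e^{O(\sqrt S)}$. By Hölder's inequality, (13) and $u(\sigma)\le\theta$,
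$$\mathbb E[e^Z\mathbf 1_{G_\sigma}]\le e^{O(\sqrt S)}\,\mathbb P[G_\sigma]^{1-1/\theta}\le e^{-u(\sigma)+O(\mathrm{err})}.$$
Hence $\mathbb ET\le2S\,\mathbb E\max_jD_j\le z_0e^{O(\mathrm{err})}\le ne^{O(\mathrm{err})}$. ∎

### A.5. Proof of Theorem 6

We first record the standard planted-action estimate [17]. Suppose the good probability lies in $[1/2,3/4]$ and exceeds the bad one by $\Delta$. The relative entropy of a bad feedback with respect to a good one is at most $8\Delta^2$. Compare with the all-bad law by Pinsker's inequality, and average over the good action by Jensen's inequality. For $t\le A/(64\Delta^2)$, this gives
$$\mathbb P[\text{the $t$th action at a level is good}]\le\frac1A+2\Delta\sqrt{\frac tA}\le\frac34 .\tag{14}$$
This holds for every single-level strategy, and hence for every algorithm by Lemma 3.

**(a)** Duplicating actions shows that $\Lambda$ is nondecreasing in $A$. Replacing $A$ by $\min\{A,n+1\}$ does not change the claimed bound, so assume $A\le n+1$.

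Choose a small constant $\eta$ and then a much smaller constant $c_2$. Set
$$\delta=c_2\min\{1/\sqrt S,A/n\},\qquad H=\lfloor A/(4096\delta^2)\rfloor .$$
We prove $\Lambda\ge\delta S-C$, so we may assume $\delta S\ge1$. Give good actions probability $1/2+\delta$ and bad actions probability $1/2-7\delta$. For small $c_2$, the number $H$ is large, $n\le\delta H/4$, and $\sqrt H\le64\delta H$.

At level $s$ define
$$Y_s=n+\max_{(1-3\eta)H\le t\le H}(P_t-Q_t).$$
By (14), each of the first $H$ increments of $P_t-Q_t$ has mean at most $-2\delta$. Their conditional means lie in $[-14\delta,2\delta]$. Apply Doob's inequality to the martingale part after time $\lceil(1-3\eta)H\rceil$. For small $\eta$ we obtain
$$\mathbb EY_s\le\delta H/4-2\delta(1-3\eta)H+6\eta\delta H+2\sqrt{3\eta H}\le-\delta H .$$

Moreover, $|Y_s|$ is at most $15\delta H$ plus the largest absolute value of the martingale part up to time $H$. Azuma's maximal inequality therefore gives $\mathbb Ee^{2|Y_s|/(\delta H)}\le C$. Both estimates hold for every strategy. Since $e^{\lambda x}\le1+\lambda x+2\lambda^2e^{2|x|}$ for $0<\lambda\le1$, some absolute $\lambda>0$ satisfies
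$$\mathbb E^{\max}e^{\lambda Y_s/(\delta H)}\le1.\tag{15}$$

Put $z_+=\lfloor H/2\rfloor$ and $z_-=z_+-\lceil\eta H\rceil\ge n$. Let $G$ be the event that some $D_j$ exceeds $z_+$. On $G$, take the first such $j$ and the last $\sigma<j$ with $D_\sigma\le z_-$. Let $x_s$ be the point of $[z_-,z_+]$ nearest to $D_s$. For $\sigma\le s<j$ we have $D_s\le x_s$ and $D_{s+1}\ge x_{s+1}$.

Consider level $s$ at time $t=x_s+x_{s+1}-n$, which lies in $[(1-3\eta)H,H]$. If $t\le N_s$, then $Q_t\le x_s$. If $t\ge N_s$, then $n+P_t\ge x_{s+1}$. These two inequalities are equivalent because $P_t+Q_t=t$, so both hold. Thus $Y_s\ge x_{s+1}-x_s$, and $\sum_{s=\sigma}^{j-1}Y_s\ge\eta H$.

Lemma 3, Eq. (15) and a union bound over $(\sigma,j)$ now give, for small $c_2$,
$$\mathbb P[G]\le S^2e^{-\lambda\eta/\delta}\le S^2e^{-4\sqrt S}\le e^{-2\delta S}.$$
Lemma 1(b) implies $\mathbb ED_j^2\le2n^2d_j^2$. By Cauchy–Schwarz, $\mathbb ED_j\le H/2+\sqrt2\,nd_je^{-\delta S}$.

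The good odds $m$ are at least $e^{4\delta}$. By Jensen's inequality,
$$\sum_{j=1}^{S+1}d_j=\sum_{k=0}^S(S+1-k)m^k\ge\tfrac12(S+1)(S+2)\,m^{S/3}.$$
Using $T\le2\sum_jD_j$ and $V^*\ge\frac12\sum_jd_j$, we get
$$\frac{\mathbb ET}{nV^*}\le\Big(\frac{4H}{nS}+6\Big)e^{-\delta S}.$$
Finally, $H/(nS)\le A/(nS\delta^2)$. This is at most $2/c_2^2$ when $\delta=c_2/\sqrt S$. Otherwise it equals $1/(c_2\delta S)\le1/c_2$. This proves (a).

**(b)** Use good probability $1/2$ and bad probability $1/2-\Delta$, where
$$\Delta=\tfrac18\min\big\{1/S,\sqrt{A/(nS)}\big\}.$$
Then $d_s=s$ and $V^*=S(S+1)$, and (14) holds for all $t\le nS$.

The bad odds are at least $1-1/(2S)$. So $D_s$ dominates a sum of $n$ independent geometric variables with mean at least $s/2$. Their generating function gives $\mathbb Ee^{-62D_s/s}\le32^{-n}$. For $t=\lceil ns/62\rceil$, it follows that $\mathbb P[N_s<t]\le(e/32)^n\le1/8$.

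By (14), the expected number of bad actions played at level $s$ is at least $t/4-t/8\ge ns/496$. Each one lowers the expected excess of positives over negatives by $2\Delta$. Hence
$$\mathbb ED_{s+1}-\mathbb ED_s\le n-\Delta ns/248 .$$
Summing twice gives $nV^*-\mathbb ET\ge c\Delta nS^3$. Thus $\Lambda=\Omega(\Delta S)$, which is (b).

**(c)** Set $p=0$ everywhere except for one uniformly chosen action at level $S$, which has odds $m$. Every other action sends a user away from level $S$ permanently. So the special action is ever tried with probability at most $n/A$. Once it has been selected, the expected number of positive feedbacks is at most $nm$. Thus $\mathbb ET\le nS+n^2m/A$, while $V^*=S+m$. Let $m\to\infty$. ∎

### A.6. Proofs of Theorems 1 and 2

Theorems 4 and 5 give the second estimate of Theorem 2. We prove the first.

For the upper bound, suppose $n\ge6A\sqrt S$. Then $\Psi=\Theta(AS/n)$, and Theorem 3 applies. Otherwise $A_n\ge2/13$, so $\max\{2,\log A_n\}=O(\log(1+A_n))$, and Theorem 4 gives $\Lambda=O(\Psi)$. The same two theorems give the claims about $\bar\Lambda$.

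For the lower bound, fix $C_0$ so large that Theorem 5 gives $\Lambda\ge\Psi/2$ whenever $S,A_n\ge C_0$. Two cases remain.

- If $A_n\ge C_0>S$, then $A/n\ge A_n/\sqrt S\ge\sqrt{A_n}$. Theorem 6(c) gives $\Lambda=\Omega(\Psi)$.
- If $A_n<C_0$, put $x=\min\{\sqrt S,AS/n\}$, so that $\Psi\le\sqrt SA_n\le C_0x$. Theorem 6(a,b) gives $\Lambda\ge\max\{cx-C,\ c\min\{1,\sqrt x\}\}=\Omega(x+\sqrt x)$.

Whenever $A_n\ge C_0$ we also have $\sqrt\Psi\le\Psi$. This proves Theorem 2.

For $n=1$ we have $A/2\le A_1\le A$. Moreover, $\log(SA)$ is $O(\sqrt S\log A)$, and it is $o(\sqrt S\log A)$ as $\min\{S,A\}\to\infty$. Theorem 1 follows. ∎
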